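# How Large Can the Scaling Constant Be? Sharp Limits for Sample Empirical Likelihood Inference on Treatment Effects

Claude

*Autonomous unpublished manuscript*

> Sample empirical likelihood (SEL) intervals for the average treatment effect are calibrated by a scaled chi-squared distribution or by the bootstrap. Under heterogeneous effects, the scaling constant $\delta$ diverges as the outcomes become more predictable. We determine how fast $\delta$ may grow with the sample size $n$ along sequences of populations.
>
> For correct logistic and linear working models with bounded covariates and independent errors, and for $1\ll\delta\ll n$, the scaled ratio is asymptotically a Huber function of the Wald statistic. This yields a necessary and sufficient tail condition for the chi-squared limit. With normal errors, the limiting coverage changes from the nominal level to one at $\delta\asymp n/\log n$, and to zero at $\delta\asymp n\log n$.
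>
> For bounded outcomes, $\delta=o(\sqrt n)$ suffices if weights and leverages are of order $1/n$ and the Wald interval is valid with root-$n$ length. A binary example with correct models and strong overlap shows that this rate is sharp. In that example, when $\sqrt n\ll\delta\ll n$, the 95% chi-squared and bootstrap intervals both have limiting coverage $1/2$. The bootstrap test, with infeasible resamples retained, has vanishing power against an effect of $-1/3$. The Wald interval remains valid.
>
> KEYWORDS  Average treatment effect; bootstrap; coverage probability; model calibration; sample empirical likelihood; scaled Wilks theorem.

## 1 Introduction

Outcome regression models serve two purposes in causal inference. They protect against a wrong propensity score model, and they reduce variance. Empirical likelihood can use them through calibration constraints on the fitted values (Qin and Zhang, 2007; Han and Wang, 2013). One would expect the resulting inference to improve as the outcomes become more predictable.

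Huang, Wu and Zeng (2024) developed two sample empirical likelihood (SEL) methods of this kind for the average treatment effect (ATE). For a fixed population and a correct propensity score model, they showed that each SEL ratio statistic converges to $\delta\chi_1^2$ for a constant $\delta$. They also proposed a bootstrap calibration, and they recommended the intervals for binary outcomes because the intervals respect the range of the ATE. Similar limits appear in survey sampling (Wu and Rao, 2006) and in prediction-powered inference (Wang, Wen and Zou, 2025). The constant $\delta$ is a total variance divided by a residual variance, so it is large when effects are heterogeneous and predictions are good.

The closest result allowing a divergent scaling constant is Theorem 2.1 of Hjort, McKeague and Van Keilegom (2009). For one-sample empirical likelihood, it gives a quadratic limit under conditions that include negligibility of the scaling constant times the largest normalized estimating function. It does not address necessity or the behaviour beyond that condition. Two mechanisms that we meet are known in other settings. Ghosh and Chaudhuri (2019) showed that under a fixed false hypothesis about a mean, an extreme observation can make the log ratio linear in the bias. Tsao (2004) bounded finite-sample coverage through the convex hull constraint.

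In this paper, we find how far the theorems of Huang, Wu and Zeng (2024) extend when $\delta$ grows with $n$. The main tool is a finite-sample formula for the endpoints of both SEL intervals. It requires only that the cutoff times the largest weight or leverage be small, and it remains accurate after the quadratic approximation has failed. We use it to obtain:

1. a necessary and sufficient condition for the SEL and Wald intervals to agree, within the range where the formula is accurate;
2. sharp growth rates for $\delta$ in a linear model with bounded covariates, namely $O(n^{1-2/k})$ for errors with $k$ moments and $o(n/\log n)$ for normal errors;
3. a binary example that attains the threshold $\sqrt n$ for bounded outcomes, with exact limiting coverage probabilities.

In all our examples both working models are correct and the Wald interval around the same estimator is valid. The failures persist when $\delta$ is known. They concern sequences of populations and do not contradict the fixed-population theorems.

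Section 2 reviews the two SEL methods. Section 3 presents the endpoint formula and its general consequences. Section 4 treats continuous outcomes, binary outcomes and the bootstrap. Section 5 gives numerical values and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Causal Inference and Sample Empirical Likelihood

We observe an independent and identically distributed sample $\{(x_j,T_j,Y_j),\,j\in\mathcal S\}$ of size $n$, where $Y=TY_1+(1-T)Y_0$. Assignment is strongly ignorable, with propensity score $\tau(x)\in(0,1)$. Let $m_i(x)=E(Y_i\mid x)$, $\theta^0=E(Y_1-Y_0)$ and $\mathcal S_i=\{j:T_j=i\}$, with $n_i=|\mathcal S_i|$. The fitted values are $\hat\tau_j\in(0,1)$ and $\hat m_{ij}$, and their means over $\mathcal S$ are $\bar\tau$ and $\bar m_i$. Put $d_j=T_j/\hat\tau_j+(1-T_j)/(1-\hat\tau_j)$.

The two methods of Huang, Wu and Zeng (2024) have a common form. For $j\in\mathcal S_i$, let

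$$
\begin{aligned}
\text{SEL1:}&\quad w_j=1,&& v_j=(\hat\tau_j-\bar\tau,\ \hat m_{ij}-\bar m_i)^\top,\\
\text{SEL2:}&\quad w_j=d_j,&& v_j=\hat m_{ij}-\bar m_i .
\end{aligned}
$$

A vector $p$ with positive entries is *feasible* if

$$
\sum_{j\in\mathcal S_i}p_j=1\quad\text{and}\quad\sum_{j\in\mathcal S_i}p_jw_jv_j=0,\qquad i=0,1.
$$

Define $\mu_i(p)=\sum_{\mathcal S_i}p_jw_jY_j/\sum_{\mathcal S_i}p_jw_j$ and $\theta(p)=\mu_1(p)-\mu_0(p)$. Let $\hat p$ maximize $\ell(p)=\sum_j\log p_j$ over feasible $p$, and write $\hat\mu_i=\mu_i(\hat p)$ and $\hat\theta=\theta(\hat p)$. The SEL ratio function is

$$
r(\theta)=\sup\{\ell(p):p\text{ feasible},\ \theta(p)=\theta\}-\ell(\hat p),
$$

with $r(\theta)=-\infty$ if the set is empty. Given a scaling constant $\hat\delta>0$, the chi-squared interval of nominal level $2\Phi(\zeta)-1$ is

$$
\mathcal I(\zeta)=\{\theta:-2r(\theta)/\hat\delta\le\zeta^2\},\qquad\zeta>0.
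$$

All statements apply to both methods unless one is named.

Huang, Wu and Zeng define $\delta$ as the nonzero eigenvalue of a rank-one matrix. It equals $V/D$, where $V$ is the asymptotic variance of $\sqrt n\,\hat\theta$ and $D$ is the population version of

$$
\hat D=\sum_{i=0}^1\min_b\frac1n\sum_{j\in\mathcal S_i}d_j^2(Y_j-\hat\mu_i-b^\top v_j)^2 .
$$

Indeed, in their notation, block inversion gives $B^{11}-A^{11}=aa^\top/D$ and $V=a^\top\Omega_1a$, where $a$ is the last column of $A^{12}$. The calculation for SEL2 is the same. When both working models are correct,

$$
D=E\left\{\frac{\operatorname{var}(Y_1\mid x)}{\tau(x)}+\frac{\operatorname{var}(Y_0\mid x)}{1-\tau(x)}\right\},\qquad
\delta=1+\frac{\operatorname{var}\{m_1(x)-m_0(x)\}}{D}.\tag{1}
$$

## 3 SEL Ratio Confidence Intervals with a Large Scaling Constant

### 3.1 A Finite-Sample Formula for the Endpoints

For $j\in\mathcal S_i$, let $q_j=\hat p_jw_j/\sum_{l\in\mathcal S_i}\hat p_lw_l$ be the final weight of subject $j$. Let $H$ be the $n\times n$ hat matrix for least squares regression on $(1,q_jv_j^\top)$, run separately in the two groups. Define

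$$
y_j=(2T_j-1)q_j(Y_j-\hat\mu_{T_j}),\qquad z=(I-H)y,\qquad h=\max_j\max(H_{jj},q_j).
$$

Thus $z$ is a vector of weighted residuals, and $h$ is the largest weight or leverage. Write $\omega(s)=s-\log(1+s)$ for $s>-1$, and $\omega(s)=\infty$ otherwise. Let $\langle\cdot,\cdot\rangle_i$ denote the inner product over $\mathcal S_i$.

**Lemma 1.** *The vector $p_j=\hat p_j(1+e_j)$ is feasible if and only if all $e_j>-1$ and $He=0$. In that case*

$$
\ell(\hat p)-\ell(p)=\sum_j\omega(e_j),\qquad
\theta(p)-\hat\theta=\sum_{i=0}^1\frac{\langle e,z\rangle_i}{1+\langle e,q\rangle_i}.
$$

For $c>0$, the set $\{\theta:-r(\theta)\le c\}$ is a continuous image of a compact convex set. We may therefore write it as $[\hat\theta-U_-(c),\,\hat\theta+U_+(c)]$. Define

$$
R_\pm(c)=\inf_{\lambda>0}\frac1\lambda\Big\{c+\sum_j\omega(\mp\lambda z_j)\Big\}.
$$

This is the usual dual expression for a linear maximum over a divergence ball; see, for example, Duchi, Glynn and Namkoong (2021). The next theorem shows that the calibration constraints and the nuisance mean affect the endpoints essentially only through $z$.

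**Theorem 1.** *For any dataset with feasible constraints and $z\ne0$, and any $c>0$ with $ch\le1/16$,*

$$
\left|\frac{U_\pm(c)}{R_\pm(c)}-1\right|\le3(ch)^{1/4}.
$$

No assumption is made on the size or shape of the residuals. When $h$ is of order $1/n$, the formula is asymptotically exact for every cutoff $c=o(n)$.

### 3.2 Length and Coverage

The standard error implied by $\hat\delta$ is $\hat s=\hat\delta^{1/2}\|z\|$. The corresponding Wald statistic is $Z_n=(\theta^0-\hat\theta)/\hat s$. Define

$$
\xi_j=\frac{\hat\delta z_j}{\hat s},\qquad
\gamma_\pm=\max_j(\pm\xi_j),\qquad
\gamma=\max(\gamma_+,\gamma_-),\qquad
\kappa=\frac1{\hat\delta}\sum_j\xi_j^3 .
$$

Then $\gamma^2=\hat\delta\max_jz_j^2/\sum_jz_j^2$, and $\kappa\in[-\gamma,\gamma]$ is a scaled skewness of the residuals.

Put $u_\pm(\zeta)=R_\pm(\hat\delta\zeta^2/2)/\hat s$. For real $g\ne0$, let $t(g,\zeta)$ be the positive solution of

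$$
\omega(gt)=g^2\zeta^2/2 .
$$

Extend it continuously by $t(0,\zeta)=\zeta$, $t(\infty,\zeta)=\infty$ and $t(-\infty,\zeta)=0$.

**Lemma 2.** *If $z\ne0$, then for every $\zeta>0$,*

$$
\max\{t(\pm\kappa,\zeta),\ \gamma_\pm\zeta^2/2\}\le u_\pm(\zeta)\le t(\gamma_\pm,\zeta)\le\zeta+\gamma_\pm\zeta^2/2 .
$$

Comparisons with $\omega$ of this kind are familiar from self-concordance (Nesterov, 2004), which Owen (2013) used to compute empirical likelihoods. Here they show that the interval with cutoff $c$ has length of order $\sqrt c\,\|z\|+c\max_j|z_j|$ when $ch$ is small. Multiplying the cutoff by $\hat\delta$ multiplies the first term by $\hat\delta^{1/2}$, as intended. It multiplies the second term by $\hat\delta$.

From now on the population may depend on $n$. We use two conditions.

**A1.** With probability tending to one, the constraints are feasible and $z\ne0$. Moreover, $\hat\delta h=o_p(1)$.

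**A2.** $Z_n$ converges in distribution to $N(0,1)$.

Define

$$
C(g,\zeta)=\Phi\{t(g,\zeta)\}+\Phi\{t(-g,\zeta)\}-1 .
$$

Then $C(0,\zeta)$ is the nominal level and $C(\pm\infty,\zeta)=1/2$.

**Theorem 2.** *Suppose that A1 and A2 hold.*

*(a) The endpoints of $\mathcal I(\zeta)$ equal $\hat\theta\pm\zeta\hat s+o_p(\hat s)$ for every $\zeta>0$ if and only if $\gamma=o_p(1)$. In that case $-2r(\theta^0)/\hat\delta\to\chi_1^2$ in distribution.*

*(b) If $\kappa$ converges in probability to a constant $g\in[-\infty,\infty]$, then*

$$\liminf_n P\{\theta^0\in\mathcal I(\zeta)\}\ge C(g,\zeta).$$

*For finite $g$ and $\zeta\ge1$, we have $C(g,\zeta)>1/2$.*

*(c) If $\min(\gamma_+,\gamma_-)\to\infty$ in probability, then the coverage of $\mathcal I(\zeta)$ tends to one and its length divided by $\hat s$ diverges in probability.*

The sufficiency in (a) is the two-sample counterpart of the theorem of Hjort, McKeague and Van Keilegom (2009). The bound in (b) is attained in Section 4.2.

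**Corollary 1.** *Suppose that A1 and A2 hold, the outcomes are uniformly bounded, $h=O_p(1/n)$ and $1/\hat s=O_p(\sqrt n)$. If $\hat\delta=o_p(\sqrt n)$, then $-2r(\theta^0)/\hat\delta\to\chi_1^2$ in distribution.*

## 4 SEL with Accurate Outcome Regression Models

In this section both working models are correct, and $\delta_n$ is the constant (1) for the $n$th population. We let $\hat\delta$ be any positive statistic with $\hat\delta/\delta_n\to1$ in probability. This includes $\delta_n$ itself. The proofs show that it also includes $\hat V/\hat D$ for any consistent $\hat V$, and that A2 holds in every case considered.

### 4.1 Continuous Outcomes

Consider the model

$$
Y_i=(1,x^\top)\beta_i+\sigma_n\varepsilon,\qquad i=0,1,\qquad 0<\sigma_n\to0.\tag{2}
$$

The error has mean zero and variance one and is independent of $(x,T)$. The covariates are bounded, the propensity score is logistic, the calibration variables are not collinear, and the effect is not constant. Conditions R1–R3 in the Appendix state this precisely. By (1), $\delta_n\asymp\sigma_n^{-2}$.

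**Theorem 3.** *Assume model (2), R1–R3 and $\delta_n=o(n)$.*

*(a) Let $\gamma_*=\gamma_+$ if $Z_n\ge0$ and $\gamma_*=\gamma_-$ otherwise. Then*

$$
-2r(\theta^0)/\hat\delta=Z_n^2-\big(|Z_n|-1/\gamma_*\big)_+^2+o_p(1).
$$

*(b) The statistic $-2r(\theta^0)/\hat\delta$ converges in distribution to $\chi_1^2$ if and only if*

$$
nP\big(|\varepsilon|>a\sqrt{n/\delta_n}\big)\to0\quad\text{for every }a>0.\tag{3}
$$

The expression in (a) is twice a Huber loss. It is quadratic near zero and linear beyond two knots, which are set by the extreme residuals.

**Corollary 2.** *Under the conditions of Theorem 3, fix $k\ge2$. If $E|\varepsilon|^k<\infty$ and $\delta_n=O(n^{1-2/k})$, the chi-squared limit holds. If $\delta_n/n^{1-2/k}\to\infty$, it fails for some error distribution with $E|\varepsilon|^k<\infty$.*

Huang, Wu and Zeng (2024) assume two moments. Under that assumption alone, their limit does not extend to any divergent sequence $\delta_n=o(n)$, however slowly it grows. For normal errors we can follow the interval beyond $\delta_n\asymp n$.

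**Theorem 4.** *Assume model (2), R1–R3 and $\varepsilon\sim N(0,1)$. For each $\zeta>0$,*

$$
P\{\theta^0\in\mathcal I(\zeta)\}\longrightarrow
\begin{cases}
2\Phi(\zeta)-1,&\delta_n\ll n/\log n,\\
1,&n/\log n\ll\delta_n\ll n\log n,\\
0,&\delta_n\gg n\log n .
\end{cases}
$$

*In the second case the length divided by $\hat s$ diverges in probability. In the third case $P\{r(\theta^0)=-\infty\}\to1$.*

### 4.2 Binary Outcomes

Consider a population with three equally likely types, for which $(Y_1,Y_0)$ equals $(0,1)$, $(0,0)$ and $(1,1)$. Treatment prevents the event for the first type and has no effect on the others. Hence $\theta^0=-1/3$ for every $n$.

The covariate $x\in\{1,2,3\}$ is the result of a screening test. It reports the type correctly, except that subjects of types 2 and 3 are reported as type 1 with probability $\nu_n$. Treatment is assigned using $x$ alone, with

$$
\tau(1)=1/2,\qquad\tau(2)=1/3,\qquad\tau(3)=2/3 .
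$$

Both working models are saturated, so all fitted values are sample proportions. We assume

$$
\nu_n\to0,\qquad n\nu_n\to\infty,\qquad g_n=\frac1{\nu_n\sqrt{2n}}\to g\in[0,\infty].\tag{4}
$$

Formula (1) gives $D\sim4\nu_n/3$, $V\to2/9$ and $\delta_n\sim1/(6\nu_n)$. Thus $g_n\asymp\delta_n/\sqrt n$. Let $\hat\pi$ be the sample proportion with $x=1$.

**Theorem 5.** *In this example, under (4), conditions A1 and A2 hold and $\kappa\to g$ in probability. Moreover:*

*(a) $P\{\theta^0\in\mathcal I(\zeta)\}\to C(g,\zeta)$ for every $\zeta>0$.*

*(b) For SEL1, $\{\theta:r(\theta)>-\infty\}=(-\hat\pi,\hat\pi)$ with probability tending to one, and $P\{r(\theta^0)>-\infty\}\to\Phi(1/g)$.*

*(c) If $g=\infty$, then for both methods $P\{r(\theta^0)>-\infty\}\to1/2$, and the length of $\mathcal I(\zeta)$ is $\{1+o_p(1)\}\zeta^2/(6n\nu_n)$.*

For $g>0$ we have $\sup_\zeta C(g,\zeta)=\Phi(1/g)<1$, so the chi-squared limit fails. The example meets all the other assumptions of Corollary 1. Therefore $o_p(\sqrt n)$ cannot be replaced there by $O_p(\sqrt n)$.

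When $g=\infty$, the interval is longer than the Wald interval by a divergent factor, yet its coverage tends to $1/2$. By (c), no choice of cutoff, even a data-dependent one, gives higher limiting coverage.

### 4.3 Bootstrap Calibration

Huang, Wu and Zeng (2024) resample the $n$ subjects with replacement, refit the working models, and compute the resampled ratio $r^*(\hat\theta)$. Their interval is $\mathcal C=\{\theta:r(\theta)>b_\alpha\}$, where $b_\alpha$ is the lower $\alpha$-quantile of $r^*(\hat\theta)$. We use the exact bootstrap distribution. Resamples in which $\hat\theta$ is infeasible are retained and give $r^*(\hat\theta)=-\infty$.

**Theorem 6.** *Consider the example of Section 4.2 under (4), with $0<\alpha<1/2$.*

*(a) If $\Phi(1/g)>1-\alpha$, then $P(\theta^0\in\mathcal C)\to1-\alpha$.*

*(b) If $\Phi(1/g)<1-\alpha$, then for SEL1*

$$
P(\theta^0\in\mathcal C)\to\Phi(1/g)\qquad\text{and}\qquad P(0\in\mathcal C)\to1 .
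$$

*When $g=\infty$, the same holds for SEL2.*

The bootstrap therefore extends the valid range only up to a fixed multiple of $\sqrt n$. At the 95% level, the SEL1 boundary is $\nu_n\approx1.163/\sqrt n$. For a more accurate screening test, the probability of rejecting $H_0:\theta=0$ tends to zero, although the Wald statistic for that hypothesis grows like $\sqrt{n/2}$.

## 5 Numerical Illustration

Table 1 evaluates the limits in Theorems 5 and 6 at the nominal 95% level. The entries come from the formulas and are not simulation results. The second column gives the misclassification rate for which $g_n=g$ at $n=20{,}000$. The half-lengths are in units of $\hat s$; both equal $1.96$ for the Wald interval.

**Table 1.** Limiting half-lengths and percentage coverage in the binary example.

| $g$ | $\nu_n$ | Lower half-length | Upper half-length | $\chi^2$ coverage | SEL1 bootstrap coverage |
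|---|---|---|---|---|---|
| 0.25 | 2% | 1.65 | 2.29 | 94.0 | 95.0 |
| 0.5 | 1% | 1.38 | 2.65 | 91.2 | 95.0 |
| 1 | 0.5% | 0.94 | 3.40 | 82.7 | 84.1 |
| 2 | 0.25% | 0.50 | 5.04 | 69.1 | 69.1 |

The half-lengths refer to the chi-squared interval. In the last two rows, the SEL1 bootstrap interval converges to $(-1/3,1/3)$.

## 6 Conclusions and Additional Remarks

The SEL ratio treats the calibration targets as fixed. Their sampling variability enters only through a larger cutoff, so the interval must account for it by reweighting residuals. Under A1 and A2, this reproduces the Wald intervals at all levels exactly when $\hat\delta\max_jz_j^2/\sum_jz_j^2\to0$ in probability. That quantity is computed from one weighted regression in each group and can be reported with the interval.

The direction of failure depends on the residuals. Large residuals of both signs give overcoverage and excessive length, as in Theorem 2(c). The undercoverage in Section 4.2 arises because all the large entries of $z$ have the same sign.

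The proof of Theorem 1 does not use the form or dimension of $v_j$, or the way the fitted values were obtained. It therefore also applies with multiple working models or external calibration targets. We have analysed the bootstrap only in the binary example, and its exact range of validity under model (2) remains open.

## 7 Appendix

### 7.1 Regularity Conditions

These conditions are used only in Section 4.1.

**R1.** The law of $(x,T)$ does not depend on $n$. The vector $x$ is bounded and has a nonsingular covariance matrix. The propensity score follows a logistic model in $(1,x^\top)$, fitted by maximum likelihood.

**R2.** In (2), the coefficients and the law of $\varepsilon$ do not depend on $n$. The error is independent of $(x,T)$, with $E\varepsilon=0$ and $E\varepsilon^2=1$. Each $\beta_i$ is fitted by least squares in $\mathcal S_i$.

**R3.** The covariance matrix of $(\tau(x),m_i(x))$ is nonsingular for $i=0,1$, and $V_0=\operatorname{var}\{m_1(x)-m_0(x)\}>0$.

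### 7.2 Proof of Lemma 1

The vector $p$ is feasible exactly when all $e_j>-1$ and, within each group, $e$ is orthogonal to $\hat p$ and to the components of $\hat p_jw_jv_j$. The Lagrange conditions for $\hat p$ give

$$
1=n_i\hat p_j+\lambda_i^\top\hat p_jw_jv_j,\qquad j\in\mathcal S_i .
$$

Within each group these vectors therefore span the same space as $(1,q_jv_j^\top)$. This proves the first claim.

In particular $\sum_je_j=0$, so $-\sum_j\log(1+e_j)=\sum_j\omega(e_j)$. Also,

$$
\mu_i(p)-\hat\mu_i=\frac{\sum_{\mathcal S_i}e_jq_j(Y_j-\hat\mu_i)}{1+\langle e,q\rangle_i}.
$$

Since $H$ is block diagonal and $He=0$, we have $\langle e,y\rangle_i=\langle e,z\rangle_i$. ∎

### 7.3 Proof of Theorem 1

Let $\Omega(e)=\sum_j\omega(e_j)$ and $\mathcal E=\{e:\Omega(e)\le c\}$. This is a compact convex subset of $(-1,\infty)^n$, and $\Omega(0)<c$. The convex conjugate of $\omega$ is $s\mapsto\omega(-s)$. Lagrange duality thus gives, for any vector $a\ne0$,

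$$
\max_{e\in\mathcal E}\langle e,a\rangle
=\inf_{\lambda>0}\frac{c+\sum_j\omega(-\lambda a_j)}\lambda
\le\sqrt{2c}\,\|a\|+c\|a\|_\infty.\tag{5}
$$

The inequality follows from $\omega(s)\le s^2/\{2(1-|s|)\}$ for $|s|<1$, on taking $1/\lambda=\|a\|_\infty+\|a\|/\sqrt{2c}$.

We treat $U_+$; the argument for $U_-$ uses $-z$. Put $R=R_+(c)=\max_{\mathcal E}\langle e,z\rangle>0$ and $\eta=(ch)^{1/4}\le1/2$. Since $\sum_{\mathcal S_i}q_j^2\le h$, (5) gives

$$
|\langle e,q\rangle_i|\le\sqrt{2ch}+ch\le2\eta^2,\qquad e\in\mathcal E.\tag{6}
$$

Setting $e$ to zero in one group preserves both $e\in\mathcal E$ and $He=0$. We may thus discard any group with $\langle e,z\rangle_i<0$. Lemma 1 and (6) then give

$$
U_+(c)\le\frac R{1-2\eta^2}\le(1+3\eta)R .
$$

For the lower bound, put $\lambda_0=c/(\eta R)$ and let $e'$ maximize $\langle e,z\rangle-\Omega(e)/\lambda_0$ over $\mathcal E$. Comparison with a maximizer of $\langle e,z\rangle$ shows that $\langle e',z\rangle\ge(1-\eta)R$. The Karush–Kuhn–Tucker conditions give $\lambda z_j=e'_j/(1+e'_j)$ for some $0<\lambda\le\lambda_0$. Hence

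$$
e'_j-\lambda z_j=\lambda z_je'_j\ge0,\qquad
\|e'-\lambda z\|_1=\lambda\langle e',z\rangle\le c/\eta .
$$

The entries of the projection $H$ are at most $h$ in absolute value, and its columns have Euclidean norm at most $\sqrt h$. Since $Hz=0$, we have $He'=H(e'-\lambda z)$. It follows that

$$
\|He'\|_\infty\le hc/\eta=\eta^3,\qquad\|He'\|^2\le hc^2/\eta^2=\eta^2c .
$$

Let $e''=-(1-\eta)He'/\eta$. Then $\|e''\|_\infty\le1/4$, so $\Omega(e'')\le\|e''\|^2\le c$. By convexity,

$$
e=(1-\eta)e'+\eta e''=(1-\eta)(I-H)e'
$$

belongs to $\mathcal E$. It satisfies $He=0$ and $\langle e,z\rangle\ge(1-\eta)^2R$. Discard any group with a negative contribution. Lemma 1 and (6) now give

$$
U_+(c)\ge\frac{(1-\eta)^2}{1+2\eta^2}R\ge(1-3\eta)R .\qquad∎
$$

### 7.4 Proofs of Lemma 2, Theorem 2 and Corollary 1

*Lemma 2.* For $\lambda>0$ define

$$
f(\lambda,g)=\int_0^\lambda\frac{s\,ds}{1-sg}\quad\text{if }\lambda g<1,
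$$

and $f(\lambda,g)=\infty$ otherwise. For $g\ne0$ it equals $\omega(-\lambda g)/g^2$. It is nondecreasing and convex in $g$.

Let $G_n$ be the probability measure with mass $\xi_j^2/\hat\delta$ at $\xi_j$. Its mean is $\kappa$. Rescaling $\lambda$ in the definition of $R_\pm$ gives

$$
u_\pm(\zeta)=\inf_{\lambda>0}\frac{\zeta^2/2+\psi_\pm(\lambda)}\lambda,\qquad
\psi_\pm(\lambda)=\int f(\lambda,\pm\xi)\,dG_n(\xi).\tag{7}
$$

The one-dimensional case of (5) gives

$$
t(g,\zeta)=\inf_{\lambda>0}\frac{\zeta^2/2+f(\lambda,g)}\lambda,\tag{8}
$$

together with $t(g,\zeta)\le\zeta+g\zeta^2/2$ for $g\ge0$. In particular, $t$ is nondecreasing in $g$.

By Jensen's inequality and monotonicity, $f(\lambda,\pm\kappa)\le\psi_\pm(\lambda)\le f(\lambda,\gamma_\pm)$. Finally, $\psi_\pm$ is nonnegative and is infinite for $\lambda\ge1/\gamma_\pm$, so $u_\pm(\zeta)\ge\gamma_\pm\zeta^2/2$. ∎

*Theorem 2.* By A1 and Theorem 1, for each $\zeta$,

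$$
\theta^0\in\mathcal I(\zeta)\iff-u_-(\zeta)\{1+o_p(1)\}\le Z_n\le u_+(\zeta)\{1+o_p(1)\},\tag{9}
$$

where the two bounds are the standardized endpoints.

If $\gamma=o_p(1)$, Lemma 2 gives $u_\pm(\zeta)\to\zeta$, and the chi-squared limit follows from (9) and A2. Conversely, suppose that $u_\pm(\zeta)\to\zeta$ for every $\zeta$. Lemma 2 gives $\gamma\le2/\zeta+o_p(1)$ for every $\zeta$, so $\gamma=o_p(1)$. This proves (a). The coverage bound in (b) and all of (c) follow from (9) and the two lower bounds in Lemma 2.

It remains to show that $C(g,\zeta)>1/2$ for $\zeta\ge1$. The case $g=0$ is immediate, and by symmetry we take $g>0$. Put $a=t(-g,\zeta)$, $b=t(g,\zeta)$ and $c=g^2\zeta^2/2$, so that $\omega(-ga)=\omega(gb)=c$. We use $\omega(-s)\le s^2/\{2(1-s)\}$ for $0<s<1$ and $\omega(s)\le s^2/(2+s)$ for $s>0$. These give

$$
ga\ge\frac{2c}{c+\sqrt{c^2+2c}},\qquad gb\ge\frac{c+\sqrt{c^2+8c}}2 .
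$$

Hence $ab\ge\zeta^2/2\ge1/2$. Also $b\ge\zeta\ge1$. The function $\Phi$ is concave on $[0,\infty)$, and $b\{1-\Phi(b)\}$ decreases on $[1,\infty)$. Therefore

$$
C(g,\zeta)-\frac12\ge\frac{\{\Phi(1/2)-1/2\}-\{1-\Phi(1)\}}b>0 .\qquad∎
$$

*Corollary 1.* We have $\|y\|_\infty=O_p(1/n)$, so $\|z\|_\infty\le\|y\|_\infty+\sqrt h\,\|y\|=O_p(1/n)$. Thus $\gamma=\hat\delta\|z\|_\infty/\hat s=O_p(\hat\delta/\sqrt n)$, and Theorem 2(a) applies. ∎

### 7.5 Proofs of Theorem 3, Corollary 2 and Theorem 4

We first derive expansions that hold for any $\sigma_n\to0$. Let $d_j^0$ be $d_j$ computed with the true propensity score, and put $B_n=\sigma_n\sqrt n\asymp\sqrt{n/\delta_n}$. Uniformly in $j$,

$$
\hat\tau_j-\tau(x_j)=O_p(n^{-1/2}),\qquad\hat m_{ij}-m_i(x_j)=O_p(\sigma_nn^{-1/2}).
$$

*Weights.* For SEL1 we use the change of variables in Section 3.2 of Huang, Wu and Zeng (2024), which follows Han and Wang (2013). Set $p'_j=p_j/(d_j\bar\tau)$ in $\mathcal S_1$ and $p'_j=p_j/\{d_j(1-\bar\tau)\}$ in $\mathcal S_0$. For SEL2 set $p'=p$. Within each group, both methods then maximize $\sum\log p'_j$ subject to $\sum p'_j=1$ and $\sum p'_jd_jv_j=0$. The weight $q_j$ is proportional to $\hat p'_jd_j$.

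The vectors $d_jv_j$ are uniformly bounded with probability tending to one. Their group mean is $O_p(n^{-1/2})$, and their second moment matrix has a positive definite limit by R3. By Taylor expansion, $\sum_{\mathcal S_i}\log(1+\lambda^\top d_jv_j)$ is negative on the sphere $\|\lambda\|=Mn^{-1/2}$, with limiting probability arbitrarily close to one when $M$ is large. This concave function vanishes at zero, so it has a stationary point inside the sphere. That point is the Lagrange multiplier. Hence the constraints are feasible with probability tending to one, and $n_i\hat p'_j=1+O_p(n^{-1/2})$ uniformly. Since $n^{-1}\sum_{\mathcal S_i}d_j=1+O_p(n^{-1/2})$,

$$
\max_j|nq_j-d_j^0|=O_p(n^{-1/2}).\tag{10}
$$

The regressors $(1,nq_jv_j^\top)$ are likewise bounded, and their normalized Gram matrix has a positive definite limit. So $h=O_p(1/n)$.

*Estimator.* By calibration and (10),

$$\hat\mu_i-\bar m_i=\sum_{\mathcal S_i}q_j(Y_j-\hat m_{ij})=O_p(\sigma_nn^{-1/2}).$$

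Hence

$$
\hat\theta=\frac1n\sum_j\{m_1(x_j)-m_0(x_j)\}+o_p(n^{-1/2}).\tag{11}
$$

*Residuals.* For $j\in\mathcal S_i$, uniformly, $Y_j-\hat\mu_i=(\hat m_{ij}-\bar m_i)+\sigma_n\{\varepsilon_j+o_p(1)\}$. The contribution of the first term to $y$ is removed by $I-H$. The regression coefficients of $nq_j\{\varepsilon_j+o_p(1)\}$ on $(1,nq_jv_j^\top)$ are $o_p(1)$, by (10) and the law of large numbers. Therefore, uniformly in $j$,

$$
z_j=\frac{\sigma_n}n\{(2T_j-1)nq_j\varepsilon_j+o_p(1)\}.\tag{12}
$$

It follows that $n\|z\|^2/D\to1$ and $n\hat s^2\to V_0$ in probability. With (11), this proves A2.

Within each group, the constant vector is orthogonal to $y$ and to the other regressors. Thus $n\|z\|^2$ equals $\hat D$ with $d_j$ replaced by $nq_j$, and (10) gives $\hat D/D\to1$. Finally, for a constant $K>0$ and uniformly in $j$,

$$
\xi_j=\frac{K+o_p(1)}{B_n}\{(2T_j-1)nq_j\varepsilon_j+o_p(1)\}.\tag{13}
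$$

*Theorem 3(a).* Here $B_n\to\infty$ and A1 holds. Since $E\{\varepsilon^2I(|\varepsilon|>aB_n)\}\to0$ for each $a>0$, (12) and (13) give

$$
G_n\{|\xi|>a\}=o_p(1)\quad\text{for every }a>0.\tag{14}
$$

Fix $\zeta$ and define

$$
u_\pm^\circ(\zeta)=\inf_{0<\lambda<1/\gamma_\pm}\frac{\zeta^2+\lambda^2}{2\lambda}.
$$

We show that $u_+/u_+^\circ\to1$ in probability. The other sign is identical.

By (14), $\psi_+(\lambda)\ge\{1-o_p(1)\}\lambda^2/2$ uniformly for $\lambda\le2\zeta$. Only values $\lambda<1/\gamma_+$ contribute to (7). If one of them exceeds $2\zeta$, then $u_+^\circ=\zeta$, and convexity in $\lambda$ gives

$$\psi_+(\lambda)/\lambda\ge\psi_+(2\zeta)/(2\zeta)\ge\{1-o_p(1)\}\zeta.$$

Thus $u_+\ge\{1-o_p(1)\}u_+^\circ$.

For the reverse bound, fix $a\in(0,1)$ and take $\lambda=(1-a)\min(\zeta,1/\gamma_+)$. Then $f(\lambda,\xi_j)\le\lambda^2/(2a)$ for all $j$. So (14) gives $\psi_+(\lambda)=\{1+o_p(1)\}\lambda^2/2$, and hence $u_+\le\{1+o_p(1)\}u_+^\circ/(1-a)$. Let $a\to0$.

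Now write $Q=-2r(\theta^0)/\hat\delta$ and $Q^\circ=Z_n^2-(|Z_n|-1/\gamma_*)_+^2$. Direct calculation shows that $Q^\circ\le\zeta^2$ exactly when $-u_-^\circ(\zeta)\le Z_n\le u_+^\circ(\zeta)$. Also, $u_\pm^\circ(\zeta)/\zeta$ is nondecreasing in $\zeta$. For $\zeta<\zeta'$, (9) therefore implies

$$
P(Q\le\zeta^2,\ Q^\circ>\zeta'^2)\to0,\qquad P(Q^\circ\le\zeta^2,\ Q>\zeta'^2)\to0 .
$$

Since $0\le Q^\circ\le Z_n^2$ is tight, a finite grid of values of $\zeta$ gives $Q-Q^\circ=o_p(1)$.

*Theorem 3(b).* Condition (3) implies $\max_j|\varepsilon_j|=o_p(B_n)$. Then $\gamma=o_p(1)$ by (13), and the chi-squared limit holds.

Conversely, suppose that $Q\to\chi_1^2$ in distribution. The nonnegative variable $\exp(-Q^\circ)-\exp(-Z_n^2)$ then has expectation tending to zero. By tightness,

$$
Z_n^2-Q^\circ=o_p(1).\tag{15}
$$

If (3) fails, then for some $a>0$ and along a subsequence, either $nP(\varepsilon>aB_n)\ge a$ or $nP(\varepsilon<-aB_n)\ge a$. We treat the first case; the second follows by reversing signs.

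Condition on all $(x_j,T_j)$. When $n_1\ge nE(T)/2$, some treated subject has $\varepsilon_j>aB_n$ with conditional probability at least $1-\exp\{-aE(T)/2\}$. By (13), this forces $\gamma_+\ge Ka/2$ outside an event of vanishing probability. By (11), $Z_n$ differs by $o_p(1)$ from an asymptotically standard normal function of the covariates alone. Hence the event

$$\{\gamma_+\ge Ka/2,\ Z_n>2/(Ka)+1\}$$

has probability bounded away from zero along the subsequence. On this event $Z_n^2-Q^\circ\ge1$, which contradicts (15). ∎

*Corollary 2.* If $E|\varepsilon|^k<\infty$, then $nP(|\varepsilon|>an^{1/k})\to0$ for all $a>0$. This proves the first claim.

In the second case, $B_n\to\infty$ and $B_n^k/n\to0$. Choose a subsequence $n(l)$ with $B_{n(l)}\ge1$ and $\sum_lB_{n(l)}^k/n(l)\le1$. Place mass $1/\{2n(l)\}$ at each of $\pm B_{n(l)}$, put the remaining mass at zero, and rescale to variance one. This law has a finite $k$th moment and violates (3). ∎

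*Theorem 4.* The first case follows from (3).

For the second case, put $c=\hat\delta\zeta^2/2$ and $c'=\min\{c,1/(256h)\}$. Theorem 1 and the definition of $R_\pm$ give

$$
U_\pm(c)\ge U_\pm(c')\ge\tfrac14R_\pm(c')\ge\tfrac14c'\max_j(\pm z_j).
$$

By (12), both maxima exceed a constant multiple of $\sigma_n\sqrt{\log n}/n$ with probability tending to one. Also $1/c'=O_p\{\max(\sigma_n^2,1/n)\}$. Hence $\sqrt n\,U_\pm(c)$ is in probability at least of order

$$
\min\big(\sqrt{\log n}/B_n,\ B_n\sqrt{\log n}\big)\to\infty .
$$

This proves the claims on length and coverage.

In the third case, calibration gives, for every feasible $p$,

$$
|\theta(p)-(\bar m_1-\bar m_0)|\le2\max_j|Y_j-\hat m_{T_jj}|=O_p(\sigma_n\sqrt{\log n})=o_p(n^{-1/2}).
$$

But $\sqrt n(\bar m_1-\bar m_0-\theta^0)\to N(0,V_0)$ in distribution. So $\theta^0$ is infeasible with probability tending to one. ∎

### 7.6 Proof of Theorem 5

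Call a subject with $x=1$ *discordant* if $(T,Y)$ equals $(1,1)$ or $(0,0)$. Let $\hat\nu_i$ be the proportion of discordant subjects in the cell $\{x=1,T=i\}$. Its population value is $\nu_n/(1+2\nu_n)$. By (4), $\hat\nu_i/\nu_n\to1$ in probability. We work on the event, of probability tending to one, that all six cells have size of order $n$ and $0<\hat\nu_i<1$.

Saturation gives $\sum_{\mathcal S_i}d_j\phi(x_j)=\sum_{\mathcal S}\phi(x_j)$ for every function $\phi$. The uniform weights $p'$ of Section 7.5 are therefore feasible and optimal. For both methods,

$$
q_j=d_j/n,\qquad\hat\mu_i=\bar m_i,\qquad\hat\theta=-\hat\pi(1-\hat\nu_1-\hat\nu_0).
$$

The errors in $\hat\nu_i$ are $O_p(\sqrt{\nu_n/n})$. Hence $\sqrt n(\hat\theta-\theta^0)\to N(0,2/9)$ in distribution.

Vectors in the range of $H$ are constant on cells. Thus $H_{jj}$ is at most the reciprocal of the size of the cell containing $j$, and $h=O_p(1/n)$. Since $n\nu_n\to\infty$, A1 holds. The regression residuals sum to zero within cells, so

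$$
z_j=(2T_j-1)d_j(Y_j-\hat m_{T_jj})/n .
$$

Up to uniform factors $1+o_p(1)$, there are $n\nu_n/3$ discordant subjects, each with $z_j=2/n$. The other subjects with $x=1$ have $z_j=-2\nu_n/n$ to the same accuracy. All remaining entries are zero.

Consequently $\hat D=n\|z\|^2=\{1+o_p(1)\}4\nu_n/3$ and $n\hat s^2\to2/9$, which proves A2. The measure $G_n$ gives mass $1-o_p(1)$ to points $g_n\{1+o_p(1)\}$, and the rest to points $-(2n)^{-1/2}\{1+o_p(1)\}$. In particular, $\kappa/g_n\to1$ and $\gamma_+/g_n\to1$ in probability.

(a) Lemma 2 gives $u_+(\zeta)\to t(g,\zeta)$ and $u_-(\zeta)\ge t(-g,\zeta)-o_p(1)$. For each fixed $\lambda$ we have $\psi_-(\lambda)\to f(\lambda,-g)$, where $f(\lambda,-\infty)=0$. By (7) and (8), $u_-(\zeta)\le t(-g,\zeta)+o_p(1)$. Now apply (9).

(b) The three points $(\hat\tau(x),\hat m_i(x))$ converge to $(1/2,1-i)$, $(1/3,0)$ and $(2/3,1)$, which are not collinear. With probability tending to one, the SEL1 constraints thus say exactly that each group gives every stratum its full-sample proportion. Only stratum 1 contributes to $\theta(p)$, and both outcome values occur in each of its two cells. The feasible values of $\theta$ are therefore $(-\hat\pi,\hat\pi)$. Since $E\hat\pi=(1+2\nu_n)/3$, the central limit theorem gives $P(\hat\pi>1/3)\to\Phi(1/g)$.

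(c) If $p$ is feasible for SEL1, then the weights proportional to $p_j/d_j$ within groups are feasible for SEL2 and give the same $\theta$. So the SEL2 feasible set contains $(-\hat\pi,\hat\pi)$.

On the other hand, treated residuals are at least $-\hat\nu_1$, and control residuals are at most $\hat\nu_0$. Calibration then gives $\theta(p)\ge\hat\theta-\hat\nu_1-\hat\nu_0$ for every feasible $p$. When $g=\infty$ we have $\nu_n=o(n^{-1/2})$, so for both methods the lower end of the feasible set is $\hat\theta+o_p(n^{-1/2})$. By A2, $\theta^0$ is feasible with limiting probability $1/2$.

Finally, $u_-=o_p(1)$, and Lemma 2 gives $u_+=\{1+o_p(1)\}g_n\zeta^2/2$. Multiplying by $\hat s$ and using Theorem 1 gives the stated length. ∎

### 7.7 Proof of Theorem 6

The argument of Section 7.6 applies to any sequence of laws of $(x,T,Y)$ with the following properties:

- the stratum probabilities tend to $1/3$;
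- the propensity scores tend to $(1/2,1/3,2/3)$;
- $Y=0$ in stratum 2 and $Y=1$ in stratum 3;
- both discordance probabilities are $\nu_n\{1+o(1)\}$.

Here $\theta^0$ is the stratified contrast $E\{m_1(x)-m_0(x)\}$. In part (b), the feasibility event becomes $\{\hat\pi>-\theta^0\}$. Its limiting probability is unchanged, because $E\hat\pi+\theta^0\sim2\nu_n/3$.

The empirical law has these four properties in probability, and its stratified contrast is $\hat\theta$. Bootstrap probabilities $P^*$ are functions of that law and of $n$. Hence, for each $\zeta$,

$$
P^*\{-2r^*(\hat\theta)/\delta_n\le\zeta^2\}\to C(g,\zeta)\quad\text{in probability}.
$$

For SEL1, and for SEL2 when $g=\infty$, we also have

$$
P^*\{r^*(\hat\theta)=-\infty\}\to1-\Phi(1/g)\quad\text{in probability}.\tag{16}
$$

(a) Here $g$ is finite. The function $C(g,\cdot)$ is continuous and increases strictly from $0$ to $\Phi(1/g)$. Thus $-2b_\alpha/\delta_n\to\zeta_0^2$ in probability, where $C(g,\zeta_0)=1-\alpha$. Take $\hat\delta=\delta_n$. For each small $a>0$, with probability tending to one,

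$$\mathcal I(\zeta_0-a)\subset\mathcal C\subset\mathcal I(\zeta_0+a).$$

Apply Theorem 5(a) and let $a\to0$.

(b) The limit in (16) exceeds $\alpha$, so $b_\alpha=-\infty$ with probability tending to one. Then $\mathcal C=\{\theta:r(\theta)>-\infty\}$, which contains $(-\hat\pi,\hat\pi)$ and hence zero. Its coverage is given by Theorem 5(b) and (c). ∎
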